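# Sharp Error Floors for Adaptive Federated Bi-level Optimization: Sample Half of the Clients or All of Them

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithms ASFBO and LA-ASFBO solve federated bilevel problems by sampling $P$ of $n$ clients without replacement and dividing each of three aggregated directions by a moving average of its own norm. The divisor depends on the clients just sampled, so the mean update need not vanish at a solution. We ask which values of $P$ lead to a stationary point. With exact local derivatives, the answer is $P=n$ and $P=n/2$, and no others. In particular, adding one client to a half-sized cohort can destroy convergence, and no unbiased averaging scheme that uses fewer than half of the clients can restore it. We then determine the worst-case error floor for every $P$, with local steps and stochastic derivatives. The upper and lower bounds match simultaneously in $n$, $P$, the averaging memory, the stabilizing constant, the heterogeneity, the noise, the number of local steps and the condition number.

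## 1 Introduction

Meta-learning, hyperparameter tuning and representation learning all minimize an objective that depends on the solution of a second problem. Federated bi-level optimization studies this structure when both objectives are spread over many clients (Tarzanagh et al., 2022). Single-loop methods update the upper variable, the lower variable and an auxiliary vector together. All three directions are averages over clients, so a random cohort estimates them without bias (Yang et al., 2023).

The paper *Communication-Efficient Adaptive Federated Bi-level Optimization with Data and System Heterogeneity*, cited below as [A], gives each direction its own adaptive step size. Its analysis treats these step sizes as bounded deterministic numbers. However, each is computed from the aggregate that it multiplies. The resulting bias depends on the shape of the sampling error, and under sampling without replacement that shape changes with $P$. This suggests a question:

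> *For which cohort sizes does ASFBO find a stationary point, and by how much does it miss for the others?*

**Table 1: Error floors of normalized stochastic methods**

| Analysis | Update rule | BL | WR | Floor | LB |
|---|---|---|---|---|---|
| Koloskova et al. (2023) | Clipping at level $c$ | | | $\min\{\sigma,\sigma^2/c\}$ in gradient norm | ✓ |
| Dereich et al. (2025) | Adam, batch size $M$ | | | $O((1-\beta_2)/M)$ in distance, large $M$ | |
| Dereich & Jentzen (2026) | RMSprop | | | $O((1-\beta_2)^2)$ in objective value | |
| [A] | ASFBO, LA-ASFBO | ✓ | ✓ | Stated to be zero | |
| **This paper** | ASFBO, LA-ASFBO | ✓ | ✓ | $\Theta(\mathcal B)$ in gradient norm, see (6) | ✓ |

*Abbreviations:* BL = Bilevel; WR = Sampling Without Replacement; LB = Matching Lower Bound.

### 1.1 Main Contributions

- **Half or all:** With exact local derivatives, both algorithms converge on every instance if and only if $P\in\{n/2,n\}$. This holds for every fixed averaging memory and assumes no symmetry of the data. For all other $P$, we give a counterexample to Theorem 1 of [A].
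- **Optimality of one half:** Every unbiased scheme that averages fewer than $n/2$ clients per round in expectation, independently across rounds, fails on some instance.
- **Sharp error floor:** One formula gives the worst-case floor, up to factors depending only on the local momentum coefficient. These factors are independent of the dimension and of the stabilizing constant. The upper, auxiliary and lower normalizers contribute with weights $1$, $\kappa$ and $\kappa^3$.
- **Proof technique:** We show that a sample mean is nearly symmetric in convex order and that the normalization map responds to asymmetry only through this order. A telescoping inequality then handles the random divisor without inverse-moment estimates.

## 2 Related Works

**Federated bilevel optimization:** The three-variable single-loop scheme goes back to Li et al. (2022) and Dagréou et al. (2022). Yang et al. (2023) federated it with deterministic step sizes, using the correction of Wang et al. (2020) for unequal local work. The algorithms studied here come from [A]. Like these analyses and that of Chen et al. (2021), ours uses smoothness of the solution maps to keep all step sizes on one time scale.

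**Bias of adaptive methods:** Reddi et al. (2018) showed that rare large gradients mislead Adam. Koloskova et al. (2023) used Bernoulli noise to obtain the tight floor of clipped SGD. Our lower bounds adapt this rare-event idea. Kar (2026) computed the displaced fixed point of RMSProp under periodic arrivals, where the ratio of the arrival gap to the memory is decisive, and identified a frequency threshold of one half for sign descent.

Symmetric noise is a known favorable assumption (Bernstein et al., 2018; Chen et al., 2020). Dereich et al. (2025) proved it necessary and sufficient for Adam on quadratics with two-point data. Here symmetry comes from the sampler, for arbitrary data. Dereich & Jentzen (2026) obtained an upper bound for RMSprop that is uniform in the stabilizer, under Polyak–Łojasiewicz and noise non-degeneracy conditions. Our floor needs neither condition on the upper-level problem and has a matching lower bound. The update rules differ, so neither result implies the other. Using only past gradients in the divisor avoids the bias (Li & Orabona, 2019), but gives up the automatic bound on step length.

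**Finite-population sampling:** Half-samples are classical in statistics (McCarthy, 1969; Hartigan, 1969). We also use an exchangeable pair in the sense of Stein (1986), a comparison theorem of Hoeffding (1963), and a third-derivative bound of the kind introduced by Bach (2010).

## 3 Preliminary

### 3.1 Federated Bilevel Optimization

For $n\ge2$ equally weighted clients, let $F=\frac1n\sum_i f_i$ and $G=\frac1n\sum_i g_i$. The problem is

$$
\min_x\ \Phi(x)=F(x,y^*(x)),\qquad y^*(x)=\arg\min_y G(x,y). \tag{1}
$$

### 3.2 Federated Hypergradient Estimation

At $w=(x,y,z)$, client $i$ has three directions:

$$
d_{x,i}=\nabla_xf_i-\nabla^2_{xy}g_i\,z,\qquad d_{y,i}=\nabla_yg_i,\qquad d_{z,i}=\nabla^2_{yy}g_i\,z-\nabla_yf_i .
$$

For a block $b\in\{x,y,z\}$, put $m_b=\frac1n\sum_i d_{b,i}$. Let $H(x)=\nabla^2_{yy}G(x,y^*(x))$ and $z^*(x)=H(x)^{-1}\nabla_yF(x,y^*(x))$. At $(x,y^*(x),z^*(x))$ we have $m_y=m_z=0$ and $m_x=\nabla\Phi(x)$.

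## 4 The ASFBO Framework

### 4.1 Client-Side Update

In round $t$, the server sends $w_t$ to a fresh uniform set $S$ of $P$ clients. Client $i$ draws independent estimates $\tilde d^{\,k}_{b,i}$ of its directions for $k=0,\dots,\tau_i-1$. It starts from $w^0=w_t$ with buffers $v^0_{b,i}=\tilde d^{\,0}_{b,i}(w^0)$. It obtains $w^{k+1}$ by moving each block by $-\eta_bv^k_{b,i}$. For a momentum coefficient $\beta\in(0,1]$, ASFBO sets

$$
v^{k+1}_{b,i}=\beta\,\tilde d^{\,k+1}_{b,i}(w^{k+1})+(1-\beta)v^k_{b,i}.
$$

LA-ASFBO adds the correction $(1-\beta)[\tilde d^{\,k+1}_{b,i}(w^{k+1})-\tilde d^{\,k+1}_{b,i}(w^k)]$. The counts $\tau_i\ge\tau$ are fixed and may differ between clients.

### 4.2 Server-Side Update

The server forms

$$
h_{b,t}=\frac1P\sum_{i\in S}\frac1{\tau_i}\sum_{k<\tau_i}v^k_{b,i}. \tag{2}
$$

The divisor written $\|a_i\|_1$ in [A] equals $\tau_i$. Fix a decay $\varrho\in[0,1)$ and a stabilizer $\rho>0$, and put $\theta=1-\varrho$. Starting from $s_{b,0}=0$, the server updates

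$$
s_{b,t+1}=\varrho s_{b,t}+\theta\|h_{b,t}\|,\qquad b_{t+1}=b_t-\gamma_b\frac{h_{b,t}}{\rho+s_{b,t+1}} . \tag{3}
$$

It then projects $z_{t+1}$ onto the ball of radius $r$, which also contains $z_0$. The constant aggregation factor of [A] is absorbed into $\gamma_b$. The step in (3) equals $-\gamma_b\Psi_{a_{b,t}}(h_{b,t})$, where

$$
\Psi_a(h)=\frac{h}{a+\theta\|h\|},\qquad a_{b,t}=\rho+\varrho s_{b,t}. \tag{4}
$$

## 5 Theoretical Analysis

### 5.1 Definitions and Assumptions

**Assumption 1** (Regularity). *Each $g_i$ is $\mu$-strongly convex in $y$. We have $\|\nabla_yF\|\le L$, and $\nabla F,\nabla G,\nabla^2G$ are $L$-Lipschitz. The derivatives $\nabla^2F,\nabla^3G$ are Lipschitz with some finite constant, and $\inf\Phi>-\infty$. We set $r=\kappa=L/\mu$.*

**Assumption 2** (Stochastic Estimates). *For $\|z\|\le r+1$, the estimate $\tilde d_{b,i}$ is unbiased with variance at most $\varsigma_b^2$. For some $\Lambda\in(0,\infty)$, almost surely on this region, every $\tilde d_{b,i}$ is $\Lambda$-Lipschitz, and*

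$$
\|\tilde d_{x,i}\|,\quad \|\tilde d_{z,i}\|,\quad \|\tilde d_{y,i}-d_{y,i}\|,\quad \|\nabla_yg_i(x,y^*(x))\|\ \le\ \Lambda .
$$

**Assumption 3** (Heterogeneity). *For $\|z\|\le r$, we have $\frac1n\sum_i\|d_{b,i}-m_b\|^2\le\sigma_b^2$.*

With exact derivatives and $\Phi$ bounded below, Assumptions 1 and 2 follow from those of [A]. For $b=y$, Assumption 3 is the heterogeneity condition of [A] with $\beta_{gh}=1$. The constant $\Lambda$ does not enter the floor.

**Definition 1** (Schedule and Output). *For horizon $T$, take*

$$
\gamma_y=\gamma_z=\gamma:=\gamma_0T^{-1/2},\qquad \gamma_x=\varepsilon\gamma,\qquad \eta_b=O(T^{-1/2}),
$$

*with $\gamma_0,\varepsilon>0$ and all other parameters fixed. After the run, output $\hat x_T=x_t$, where $t<T$ is drawn with probability proportional to $1/a_{x,t}$.*

This is the dependence on $T$ prescribed in [A].

**Definition 2** (Floor). *Put*

$$
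q=\frac{\min\{P,n-P\}}n,\qquad \delta=\frac{|n-2P|}{n},\qquad \nu_b^2=\frac{(n-P)\sigma_b^2}{P(n-1)},\qquad \omega_b^2=\frac{\varsigma_b^2}{P\tau},
$$

*and define*

$$
B_b=\frac{\theta\,\delta\,\nu_b^2}{\rho+\nu_b\sqrt{\theta+q}}+\frac{\theta\,\omega_b^2}{\rho+\omega_b\sqrt\theta}, \tag{5}
$$

$$
\mathcal B=B_x+\kappa B_z+\kappa^3B_y . \tag{6}
$$

The first term of (5) comes from client sampling and the second from local noise.

### 5.2 Convergence and Error Floor Analysis

**Theorem 1** (Sharp Error Floor). *Let $\varrho\in[3/4,1)$ and $1\le P\le n$. There are $c,C>0$, depending only on $\beta$, such that the following hold for ASFBO and LA-ASFBO.*

**(1) Upper bound.** *Under Assumptions 1–3, for every initial point and every sufficiently small fixed $\varepsilon$,*

$$
\mathbb E\|\nabla\Phi(\hat x_T)\|^2\le C\mathcal B^2+O(T^{-1/2}).
$$

**(2) Lower bound.** *For all parameters with $\kappa\ge6$ and $\mathcal B\le L$, there is an instance with scalar $x,y$ and $\tau_i=\tau$ that satisfies Assumptions 1–3 and has the following property. For every initial point and every sufficiently small fixed $\varepsilon$,*

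$$
\liminf_{T\to\infty}\ \mathbb E\|\nabla\Phi(\hat x_T)\|^2\ge c\,\mathcal B^2 .
$$

*The lower bound also holds for a uniformly chosen iterate.*

The range of $\varrho$ includes the value $0.75$ used in [A]. For small $\rho$, the sampling term has two regimes. It is proportional to $\theta$ when $\theta\le q$, and to $\sqrt\theta$ when $\theta\ge q$. It vanishes at $P=n$ because $\nu_b=0$, and at $P=n/2$ because $\delta=0$. These two zeros persist for every decay.

**Theorem 2** (Half or All). *Let $\varrho\in[0,1)$, and suppose local derivatives are exact.*

**(1)** *If $P\in\{n/2,n\}$, then under Assumptions 1 and 2, for every initial point and every sufficiently small fixed $\varepsilon$,*

$$
\mathbb E\|\nabla\Phi(\hat x_T)\|^2=O(T^{-1/2}).
$$

**(2)** *For every other $P$, there are an instance satisfying Assumptions 1–3 and an initial point such that, for all $\gamma_0,\varepsilon>0$,*

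$$
\liminf_{T\to\infty}\mathbb E\|\nabla\Phi(\hat x_T)\|^2>0.
$$

**(3)** *Replace the weights $\mathbf 1_{i\in S}/P$ in (2) by random weights $\pi_i\ge0$, i.i.d. across rounds, with $\sum_i\pi_i=1$ and $\mathbb E\pi_i=1/n$. If the expected number of nonzero weights is less than $n/2$, the conclusion of part (2) holds.*

*All three statements also hold for a uniformly chosen iterate.*

The instance in part (2) satisfies the hypotheses of [A], including the bounds on adaptive rates. Theorem 1 of [A] therefore fails for these $P$. The gap is in Lemmas 18–20 there, which take the adaptive rates outside expectations.

## 6 Worked Example

Suppose that at a solution one client reports $n-1$ and every other client reports $-1$. The cohort mean is $(n-P)/P$ with probability $P/n$, and is $-1$ otherwise. It has mean zero, whereas

$$
\mathbb E\Psi_a(h)=\frac{\theta\,(n-P)(2P-n)}{n\,(a+\theta)\,\big(Pa+\theta(n-P)\big)} .
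$$

The spurious drift changes sign at $P=n/2$. At that size a cohort and its complement are equally likely and have opposite errors, whatever the clients report.

Table 2 evaluates (5) for the federation size and decay of [A]. The entries are values of the formula, not simulation results.

**Table 2: $B_b/\sigma_b$ for $n=100$, $\varrho=0.75$, exact derivatives and $\rho\to0$**

| $P$ | 10 | 25 | 40 | 50 | 60 | 75 | 90 | 99 | 100 |
|---|---|---|---|---|---|---|---|---|---|
| $B_b/\sigma_b$ | .102 | .031 | .008 | 0 | .005 | .010 | .011 | .005 | 0 |

## 7 Conclusion

We determined the worst-case error floor of ASFBO and LA-ASFBO. Its client-sampling part is not monotone in the cohort size and vanishes only at half and full participation. No unbiased averaging scheme drawn independently across rounds removes it with fewer clients.

Our sharpness claim concerns the floor. The admissible ratio $\varepsilon$ and the constant in the transient term depend on the instance and on $\rho$, and we have not optimized them. We also leave open the size of the nonzero floor for $\varrho<3/4$.

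# Supplementary material

## A Theoretical Analysis Details

### A.1 Notation

Constants may change between occurrences. The constants $c,C$ depend only on $\beta$. The constant $K\ge1$ may depend on the instance, the initial point and all parameters **except $\varepsilon$ and $T$**. Constants in $O(\cdot)$ may also depend on $\varepsilon$. We take $T$ large, write $v_\pm=\max\{\pm v,0\}$, and let $\mathbb E_t$ condition on the history before round $t$.

Let $\hat h_b$ be the aggregate obtained with the same clients and samples but with all $\eta_b=0$. For both algorithms,

$$
\hat h_b=\frac1P\sum_{i\in S}\sum_{k<\tau_i}\frac{c_{i,k}}{\tau_i}\tilde d^{\,k}_{b,i}(w_t),
$$

where $c_{i,0}=(1-(1-\beta)^{\tau_i})/\beta$ and $c_{i,k}=1-(1-\beta)^{\tau_i-k}$ for $k\ge1$. These coefficients lie in $[\beta,1/\beta]$ and sum to $\tau_i$. Write

$$
\hat h_b=m_b+X,\qquad X=\xi+\zeta,\qquad \xi=\frac1P\sum_{i\in S}(d_{b,i}-m_b).
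$$

Then

$$
\mathbb E_t\xi=0,\qquad \mathbb E_t[\zeta\mid S]=0,\qquad \mathbb E_t\|\xi\|^2\le\nu_b^2,\qquad \mathbb E_t\|\zeta\|^2\le\omega_b^2/\beta. \tag{7}
$$

Under Assumption 1, $y^*$ is $\kappa$-Lipschitz and $\|z^*\|\le r$. Differentiating the defining equations shows that $y^*$, $H$ and $z^*$ have bounded Lipschitz derivatives, and that $\nabla\Phi$ is Lipschitz. Assumption 2 gives $\|\nabla\Phi\|\le\Lambda$.

In Sections A.2–A.4, the point $w_t$ and the block are fixed.

### A.2 Properties of the Normalization Map

**Lemma 1** (Convexity Properties of $\Psi_a$). *The map $\Psi_a$ is odd, $1/a$-Lipschitz and bounded by $1/\theta$. It is the gradient of an even convex function $U_a$, and*

$$
\langle\Psi_a(h)-\Psi_a(h'),h-h'\rangle\ge\frac{a\|h-h'\|^2}{(a+\theta\|h\|)(a+\theta\|h'\|)} . \tag{8}
$$

*For every unit vector $e$, the function $\frac{2\theta}{a}U_a-\langle e,\Psi_a\rangle$ is convex.*

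*Proof.* By scaling, assume $a=\theta=1$. Then $U(h)=R-\log(1+R)$ with $R=\|h\|$. For $h\neq0$, split a direction as $k=k_1h/R+k_\perp$ with $k_\perp\perp h$. Differentiation gives

$$
D^2U[k,k]=\frac{k_1^2}{(1+R)^2}+\frac{\|k_\perp\|^2}{1+R}\in\Big[\frac{\|k\|^2}{(1+R)^2},\ \|k\|^2\Big],
$$

$$
D^2\Psi[k,k]=-\frac{1}{(1+R)^2}\Big[2k_1k_\perp+\Big(\frac{2k_1^2}{1+R}+\|k_\perp\|^2\Big)\frac hR\Big].
$$

The first formula gives convexity and the Lipschitz bound. Integrating it along a segment gives (8), using convexity of the norm and $\int_0^1((1-s)A+sA')^{-2}ds=1/(AA')$.

The bracket in the second formula has squared norm at most $4k_1^2\|k_\perp\|^2+(2k_1^2+\|k_\perp\|^2)^2\le4\|k\|^4$. Hence $\|D^2\Psi[k,k]\|\le2D^2U[k,k]$. Since $U$ and $\Psi$ are continuously differentiable at the origin, $2U-\langle e,\Psi\rangle$ is convex on every line. □

The last assertion lets us control the odd map $\Psi_a$ by inequalities that hold for convex functions.

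### A.3 Properties of Client Sampling

**Lemma 2** (Near-Symmetry of the Cohort Mean). *Let $\lambda=q/(1-q)$. For every convex $\varphi$,*

$$
\mathbb E\varphi(\pm\lambda\xi)\le\mathbb E\varphi(\xi).
$$

*Moreover, $(\mathbb E\|\xi\|)^2\ge\frac q{10}\mathbb E\|\xi\|^2$.*

*Proof.* The case $P=n$ is trivial. Otherwise, given $S$, choose $S'$ uniformly among the $P$-sets with minimal overlap with $S$. Thus $S'\subseteq S^c$ if $P\le n/2$, and $(S')^c\subseteq S$ if $P>n/2$. Its error $\xi'$ has the same law as $\xi$. Since the deviations $d_{b,i}-m_b$ sum to zero, $\mathbb E[\xi'\mid S]=-\lambda\xi$ in both cases. Jensen's inequality gives the claim with the minus sign. For the plus sign, use $\varphi(\lambda\xi)\le\lambda\varphi(\xi)+(1-\lambda)\varphi(0)$ and $\varphi(0)\le\mathbb E\varphi(\xi)$.

Up to sign, $P\xi$ is a sum of $qn\le n/2$ deviations drawn without replacement. Let $\Sigma$ be one coordinate of this sum, and let $s^2$ be the population variance of that coordinate. Then $\mathbb E\Sigma^2\ge qns^2/2$, and the population fourth moment is at most $ns^4$.

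Theorem 4 of Hoeffding (1963) states that the expectation of a continuous convex function of such a sum is at most its value under sampling with replacement. Therefore

$$
\mathbb E\Sigma^4\le qn^2s^4+3(qn)^2s^4\le\frac{10}q(\mathbb E\Sigma^2)^2 .
$$

Minkowski's inequality over the coordinates gives $\mathbb E\|\xi\|^4\le\frac{10}q(\mathbb E\|\xi\|^2)^2$. Hölder's inequality $(\mathbb E\|\xi\|^2)^3\le(\mathbb E\|\xi\|)^2\,\mathbb E\|\xi\|^4$ finishes the proof. □

Since $1-\lambda\le2\delta$, the distance from half participation measures the failure of symmetry.

### A.4 Properties of the Mean Step

**Lemma 3** (Bias at a Solution). *For every $a\ge\rho$, with $u_0=\mathbb E\|\Psi_a(X)\|$,*

$$
a\|\mathbb E\Psi_a(X)\|\le C_0B_b(1+u_0),
$$

*where $C_0$ depends only on $\beta$.*

*Proof.* Put $\nu^2=\mathbb E\|\xi\|^2$, $\omega^2=\mathbb E\|\zeta\|^2$ and $Q^2=\mathbb E\|\Psi_a(X)\|^2$. Let $\varphi=\frac{2\theta}aU_a-\langle e,\Psi_a\rangle$. Lemmas 1 and 2 and conditional Jensen give $\mathbb E\varphi(\pm\lambda\xi)\le\mathbb E\varphi(X)$. Averaging over the two signs cancels the odd part on the left. By convexity of $U_a$,

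$$
a\langle e,\mathbb E\Psi_a(X)\rangle\le2\theta\,\mathbb E[U_a(X)-U_a(\lambda\xi)]\le2\theta\,\mathbb E\langle\Psi_a(X),(1-\lambda)\xi+\zeta\rangle .
$$

Consequently,

$$
a\|\mathbb E\Psi_a(X)\|\le4\theta\delta\nu Q+2\theta I,\qquad I=\mathbb E\langle\Psi_a(X),\zeta\rangle . \tag{9}
$$

We claim that

$$
Q^2\le\frac{\nu^2+\omega^2}{\rho^2},\qquad Q^2\le\frac{u_0}\theta,\qquad q\nu^2Q^2\le10u_0^2(\nu^2+\omega^2). \tag{10}
$$

The first two bounds follow from Lemma 1. For the third, assume $\nu>0$ and let $A=\|X\|/\mathbb E\|X\|$ and $A'=\|\Psi_a(X)\|/u_0$. As a function of $\|X\|>0$, the mean-zero variable $A-A'$ changes sign once, from negative to positive, while $A+A'$ increases. Thus $\mathbb E(A-A')(A+A')\ge0$, which says $Q^2\le u_0^2\,\mathbb E\|X\|^2/(\mathbb E\|X\|)^2$. Now apply $\mathbb E\|X\|\ge\mathbb E\|\xi\|$ and Lemma 2.

If $\omega\le\nu$, (10) gives $Q(\rho+\nu\sqrt{\theta+q})\le C\nu(1+u_0)$. If $\omega>\nu$, it gives $Q(\rho+\omega\sqrt\theta)\le C\omega(1+u_0)$, and we also have $\delta\nu\le\omega$.

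Finally, $I=\mathbb E\langle\Psi_a(X)-\Psi_a(\xi),\zeta\rangle\le\omega^2/\rho$ and $I\le\omega\sqrt{u_0/\theta}$. In both cases, (9) is therefore at most

$$
C(1+u_0)\Big[\frac{\theta\delta\nu^2}{\rho+\nu\sqrt{\theta+q}}+\frac{\theta\omega^2}{\rho+\omega\sqrt\theta}\Big].
$$

This expression increases in $\nu$ and $\omega$, so (7) proves the lemma. □

**Lemma 4** (Drift Away from a Solution). *Let $\theta\le1/4$ and $a\ge\rho$. Put $M=\mathbb E\Psi_a(m+X)$ and $u=\mathbb E\|\Psi_a(m+X)\|$. Then*

$$
a\|M\|\le(\|m\|+CB_b)(1+u), \tag{11}
$$

$$
a\langle m,M\rangle\ge\|m\|^2(0.145-0.13u)-CB_b^2(1+u). \tag{12}
$$

*Proof.* Put $\ell=\|m\|$, so that $u_0\le u+\ell/a$. If $a\le\ell$, then $a\|M\|\le\ell u$. Otherwise Lemmas 1 and 3 give $a\|M\|\le\ell+C_0B_b(2+u)$. This proves (11), which in turn implies (12) when $\ell\le40200\,C_0B_b$.

Assume $\ell>40200\,C_0B_b$, and let $e=m/\ell$. With $A=a+\theta\|m+X\|\ge a$, inequality (8) gives

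$$
\langle e,\Psi_a(m+X)-\Psi_a(X)\rangle\ge\frac{a\ell}{A(A+\theta\ell)}\ge\frac{\ell}{a+\theta\ell}\Big(\frac aA\Big)^2 .
$$

Here $\mathbb E(a/A)=1-\theta u$. If $a\ge\ell/200$, then $1+u_0\le201(1+u)$. Jensen's inequality and Lemma 3 then yield

$$
a\langle e,M\rangle\ge\frac{a\ell(1-\theta u)^2}{a+\theta\ell}-\frac{\ell(1+u)}{200}. \tag{13}
$$

We claim that $u\le6/5$ forces $a>\ell/8$. Otherwise $\ell/8\ge\rho$, and since $u$ decreases in $a$, the bound $u\le6/5$ also holds at $a=\ell/8$. At that value, (13) gives

$$
u\ge\langle e,M\rangle\ge\frac{0.49}{0.375}-0.088>1.2,
$$

a contradiction. Hence, when $u\le6/5$, the first term on the right of (13) is at least $0.49\ell/3\ge\frac\ell8(\frac65-u)$.

When $u>6/5$, we have $a\langle e,M\rangle\ge-\ell(1+u)/200$. This follows from (13) if $a\ge\ell/200$, and from $\|M\|\le u$ otherwise. In all cases,

$$
a\langle e,M\rangle\ge\ell\Big[\frac18\Big(\frac65-u\Big)-\frac{1+u}{200}\Big]=\ell(0.145-0.13u).\qquad\square
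$$

The coefficient in (12) is positive at $u=1$. Lemma 6 will show that the moving average keeps $u$ at most $1$ in the required average sense.

### A.5 Boundedness of the Iterates

**Lemma 5** (Boundedness and Client Drift). *Let $\theta\in(0,1]$ and $e_t=y_t-y^*(x_t)$. For small $\varepsilon$ and large $T$, almost surely and for all $t<T$,*

$$
\|e_t\|\le D:=\max\{\|e_0\|,8\Lambda/\mu\},\qquad \|h_{b,t}\|,\ a_{b,t}\le K,\qquad \|h_{b,t}-\hat h_{b,t}\|=O(T^{-1/2}).
$$

*Proof.* Suppose $\|e_s\|\le D$ for $s\le t$. On the unit ball around $w_t$, all estimates are bounded by $K$. Each buffer is a convex combination of estimates along the local path. In LA-ASFBO it also contains a correction of norm at most $\Lambda$ times the length of the path so far. By induction on $k$, this length is $O(T^{-1/2})$. Lipschitz continuity then gives the bound on $h-\hat h$.

For large $T$, this difference has norm at most $\Lambda$. Since $\hat h_y$ is a convex combination of estimates at $w_t$,

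$$
\|h_{y,t}\|,\ s_{y,t+1}\le\Lambda(3+D),\qquad \langle h_{y,t},e_t\rangle\ge\mu\|e_t\|^2-3\Lambda\|e_t\| .
$$

If $\|e_t\|\le D/2$, then $\|e_{t+1}\|\le D$ because all steps are $O(\gamma)$. Otherwise $\langle h_{y,t},e_t\rangle\ge\Lambda\|e_t\|$. The inequality $\|e+v\|\le\|e\|+(\langle e,v\rangle+\|v\|^2/2)/\|e\|$ then gives

$$
\|e_{t+1}\|\le\|e_t\|-\frac{\gamma\Lambda}{\rho+\Lambda(3+D)}+\frac{\gamma^2}{\theta^2D}+\frac{\kappa\varepsilon\gamma}\theta\le\|e_t\|
$$

for small $\varepsilon$ and large $T$. Assumption 2 bounds the other two blocks. □

From now on, regularity is needed only on the region $\mathcal R=\{\|y-y^*(x)\|\le D+1,\ \|z\|\le r+1\}$, which contains every server step.

### A.6 Descent of Lyapunov Functions

For random sequences, write

$$
A\preceq A'\quad\text{if}\quad \mathbb E\Big(\sum_{t<T}(A_t-A'_t)\Big)_+=O(\sqrt T).
$$

This relation is transitive and is preserved by addition and by multiplication by positive constants. A *weight* is a sequence $\chi(w_t)$, where $\chi\ge0$ is bounded and Lipschitz on $\mathcal R$. Its increments are $O(\gamma)$. Put $M_b=\mathbb E_t\Psi_{a_b}(\hat h_b)$ and $u_b=\mathbb E_t\|\Psi_{a_b}(\hat h_b)\|$.

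**Lemma 6** (Telescoping Rules). *For every weight $\chi$,*

$$
\frac{\chi u_b}{a_b}\preceq\frac{\chi}{a_b},\qquad \chi a_b\preceq\chi\,(\rho+\mathbb E_t\|\hat h_b\|). \tag{14}
$$

*If $W$ is bounded below, has a bounded Lipschitz gradient on $\mathcal R$, and is not increased by the projection of $z$, then*

$$
\varepsilon\langle\nabla_xW,M_x\rangle+\langle\nabla_yW,M_y\rangle+\langle\nabla_zW,M_z\rangle\preceq0 . \tag{15}
$$

*Proof.* Drop the block index. From $(1-\theta\|\Psi_{a_t}(h_t)\|)/a_t=1/(\rho+s_{t+1})\ge\varrho/a_{t+1}$ and from (3), we obtain

$$
\frac{\|\Psi_{a_t}(h_t)\|-1}{a_t}\le\frac\varrho\theta\Big(\frac1{a_t}-\frac1{a_{t+1}}\Big),\qquad a_t-\rho-\|h_t\|\le\frac{s_t-s_{t+1}}\theta .
$$

Multiply by $\chi(w_t)$ and sum by parts. The right sides contribute $O(1+\gamma T)=O(\sqrt T)$.

Next, sum the smoothness inequality for $W$ over all rounds. It shows that the sum of the left side of (15), with $\Psi_{a_b}(h_b)$ in place of $M_b$, is at most $(W(w_0)-\inf W)/\gamma+O(\gamma T)=O(\sqrt T)$.

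In all three sums, replacing $h$ by $\hat h$ costs $O(\sqrt T)$ by Lemma 5. Replacing each term by its conditional expectation adds a martingale with bounded increments, whose expected absolute value is $O(\sqrt T)$. □

**Lemma 7** (Descent in One Block). *Let $\theta\le1/4$, let $\chi$ be a weight, and let $g$ be a bounded Lipschitz vector field on $\mathcal R$. Then*

$$
\frac\chi{a_b}\Big[c\|g\|^2-C\big(B_b+\|g-m_b\|\big)^2\Big]\preceq\chi\langle g,M_b\rangle . \tag{16}
$$

*Proof.* By Lemma 4,

$$
a_b\langle g,M_b\rangle\ge\|m_b\|^2(0.145-0.13u_b)-\big[CB_b^2+\|g-m_b\|(\|m_b\|+CB_b)\big](1+u_b).
$$

Multiply by $\chi/a_b$. The coefficient of $-u_b/a_b$ is a weight, so (14) lets us replace $u_b$ by $1$. The leading term becomes $0.015\|m_b\|^2$. Young's inequality and $\|m_b\|^2\ge\|g\|^2/2-\|g-m_b\|^2$ give (16). □

### A.7 Proof of the Upper Bound

*Proof of Theorem 1(1).* For $\|z\|\le r$, Assumption 1 gives

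$$
\begin{aligned}
\|m_z-H(z-z^*)\|&\le2L\kappa\|y-y^*\|,\\
\|m_x-\nabla\Phi\|&\le2L\kappa\|y-y^*\|+L\|z-z^*\| .
\end{aligned}\tag{17}
$$

**(1) Truncated Lyapunov functions.** Define

$$
V_y=G(x,y)-G(x,y^*(x)),\qquad V_z=\tfrac12(z-z^*)^\top H(z-z^*),\qquad N_b=\sqrt{2V_b/\mu}.
$$

For $b\in\{y,z\}$, strong convexity gives $\|b-b^*\|\le N_b$ and $\|\nabla_bV_b\|\ge\mu N_b$. On $\mathcal R$, the full gradient $\nabla V_b$ is Lipschitz and satisfies $\|\nabla V_b\|\le KN_b$. Hence $N_b$ is Lipschitz.

With $c,C$ from (16), put $C_1^2=4C/c$ and

$$
\alpha_y=\frac{C_1B_y}\mu,\qquad \alpha_z=\frac{C_1(B_z+2L\kappa\alpha_y)}\mu,\qquad E_b=(N_b-\alpha_b)_+,\qquad W_b=\frac\mu2E_b^2 .
$$

Then $\nabla W_b=\chi_b\nabla V_b$, where $\chi_b=(1-\alpha_b/N_b)_+$ is a weight. If $\alpha_b=0$, take $\chi_b\equiv1$. In particular, $\nabla W_b$ is bounded and Lipschitz, and $\|\nabla_xW_b\|\le KE_b$.

For $\|z\|\ge r$, we have $\langle\nabla_zV_z,z\rangle\ge\mu\|z\|^2-L\|z\|\ge0$. The radial projection therefore does not increase $W_z$. Thus (15) applies to $W_y$ and $W_z$, and gives

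$$
\chi_b\langle\nabla_bV_b,M_b\rangle\preceq K\varepsilon E_b\|M_x\| . \tag{18}
$$

**(2) Tracking.** Apply (16) with $g=\nabla_bV_b$ and $\chi=\chi_b$. For $b=y$ we have $g=m_y$. For $b=z$, (17) gives $\|g-m_z\|\le2L\kappa(\alpha_y+E_y)$.

Where $\chi_b>0$ we have $N_b\ge\alpha_b$. By the choice of $C_1$, the constant part of the error term in (16) is then at most half of $c\mu^2N_b^2$. Using $\chi_bN_b^2\ge E_b^2$, $\rho\le a_b\le K$ and (18), we get

$$
E_y^2\preceq K\varepsilon E_y\|M_x\|,\qquad E_z^2\preceq KE_y^2+K\varepsilon E_z\|M_x\| .
$$

Young's inequality yields $E_y^2+E_z^2\preceq K\varepsilon^2\|M_x\|^2$. By (17) and the definitions of $\alpha_y,\alpha_z$,

$$
B_x+\|m_x-\nabla\Phi\|\le C\mathcal B+K(E_y+E_z). \tag{19}
$$

Together with (11) and $u_x\le1/\theta$, this gives $\|M_x\|\le K(\|\nabla\Phi\|+\mathcal B+E_y+E_z)$. For small $\varepsilon$, it follows that

$$
E_y^2+E_z^2\preceq K\varepsilon^2(\|\nabla\Phi\|^2+\mathcal B^2). \tag{20}
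$$

**(3) Upper-level descent.** Apply (15) to $W=\Phi$, and (16) to $g=\nabla\Phi$ with $\chi=1$. By (19), (20) and $\rho\le a_x\le K$,

$$
\frac{c\|\nabla\Phi\|^2-C\mathcal B^2}{a_x}\preceq K\varepsilon^2\,\frac{\|\nabla\Phi\|^2+\mathcal B^2}{a_x}.
$$

For small $\varepsilon$, we conclude that $(\|\nabla\Phi\|^2-C\mathcal B^2)/a_x\preceq0$, where $C$ still depends only on $\beta$. Divide the corresponding sum by $\sum_{t<T}1/a_{x,t}\ge T/K$ and take expectations. □

### A.8 Proof of the Lower Bound

Write $\Pi(v)=Kv_+-v_-/K$. This function is increasing and subadditive.

**Lemma 8** (Displacement by Rare Events). *Suppose that in a scalar block $X=J(N-p)$, where $J>0$ and $N$ has a fixed bounded law on $\{0\}\cup[1,\infty)$ with mean $p\in[\theta/2,1/2]$. If*

$$
0<\Delta\le\frac{\theta(1-2p)J^2p}{18(\rho+Jp)}, \tag{21}
$$

*then $\chi M_b\preceq\chi\,\Pi(m_b-\Delta)$ for every weight $\chi$.*

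*Proof.* Let $M_a(m)=\mathbb E\Psi_a(m+X)$. By Lemmas 1 and 5, its slope in $m$ lies in $[1/K,K]$ on the relevant bounded range. Condition (21) implies $\Delta\le Jp/9$.

The variable $\Delta+X$ equals $-j:=\Delta-Jp$ with probability at least $1/2$. Otherwise it is at least $j':=J(1-p)+\Delta$, and $j'\le J$. Its negative part has mean $\ell\ge Jp/4$, and $j'-j\ge(1-2p)J$. With $A=a+\theta j'$,

$$
M_a(\Delta)\le\frac{\ell+\Delta}{a+\theta j'}-\frac\ell{a+\theta j}\le\frac\Delta A-\frac{\theta(1-2p)J^2p}{4A^2}.
$$

The same computation with $\Delta=0$ gives $M_a(0)\le0$.

Put $\bar a=\rho+2Jp+\Delta$ and $\bar A=\bar a+\theta j'\le4.5(\rho+Jp)$. By (21),

$$
M_a(\Delta)\le\frac{\Delta(A-\bar A)}{A^2}\le\frac{\Delta}{\bar A^2}(a-\bar a).
$$

The last inequality holds for either sign of $A-\bar A$.

Let $\phi(m)=\min\{1,(1+m/\Delta)_+\}$. Compare $M_a(m)$ with $M_a(\Delta)$ when $m\ge0$, and with $M_a(0)$ when $m\le-\Delta$. In between, average the two comparisons with coefficients $\phi$ and $1-\phi$. After enlarging $K$, this gives

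$$
M_a(m)\le\frac\Delta{\bar A^2}\,\phi(m)(a-\bar a)+\Pi(m-\Delta).
$$

Since $\mathbb E|X|\le2Jp$, (14) gives

$$
\chi\phi\,(a_b-\bar a)\preceq\chi\phi\,(|m_b|-\Delta)\le\chi(m_b-\Delta)_+ .
$$

Enlarging $K$ once more proves the lemma. □

Such a block is pushed upward until its true direction reaches $\Delta$. We now produce this effect in all three blocks at once.

*Proof of Theorem 1(2).* Multiplying the objectives and $\rho$ by a constant, and dividing the $\eta_b$ by it, leaves the iterates unchanged. We may therefore assume $L=2$, $\mu=2/\kappa\le1/3$ and $0<\mathcal B\le2$.

**(1) The instance.** Let $\Gamma'(0)=0$ and $\Gamma''(y)=\mu(2+\tanh(y/\mu))$. Set

$$
F=-\frac x{2\mu}-y,\qquad G=\Gamma(y)+xy .
$$

Then $m_y=\Gamma'(y)+x$, $m_z=\Gamma''(y)z+1$ and $m_x=-\frac1{2\mu}-z$. The function $\Theta=1/(\Gamma''\circ(\Gamma')^{-1})$ decreases from $1/\mu$ to $1/(3\mu)$, and

$$
\Phi'(x)=\Theta(-x)-\frac1{2\mu}.
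$$

So $\Phi$ is convex with minimizer $0$, and Assumption 1 holds.

Adding $vx$ to $f_i$, $vy$ to $g_i$, or $-vy$ to $f_i$ adds the constant $v$ to $d_{x,i}$, $d_{y,i}$ or $d_{z,i}$ respectively. We perturb each block with $B_b>0$ according to the larger term of (5).

*Sampling term.* Let $k=\max\{1,\lfloor\theta/q\rfloor\}$, $p=kq$ and $J=\nu_b/\sqrt p$. Then $\theta/2\le p\le\min\{1/2,\theta+q\}$ and $1-2p\ge\delta/2$. Give client $i$ the offset $\pm PJ(\mathbf 1_{i\le k}-k/n)$, with the plus sign if $P\le n/2$. The offsets sum to zero and have variance at most $P^2\nu_b^2/(qn)\le\sigma_b^2$. We obtain $X=J(N-p)$, where $N$ counts the clients $i\le k$ that are present if $P\le n/2$, and those that are absent otherwise.

*Noise term.* Let $c_*=\beta/(P\tau)$, $p=\theta$ and $J=\omega_b\sqrt{\beta/\theta}$. Add $(J/c_*)(I-\theta c_*)$ to each estimate, with an independent $I\sim\mathrm{Bernoulli}(\theta c_*)$. Its variance is at most $J^2\theta/c_*=\varsigma_b^2$. Every sample has coefficient at least $c_*$ in $\hat h_b$. Hence $X=J(N-p)$ with $N\in\{0\}\cup[1,\infty)$.

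Assumptions 2 and 3 hold for this instance. In either case, the right side of (21) is at least $\Delta_b:=\beta B_b/72$. Lemma 8 gives

$$
\chi M_b\preceq\chi\,\Pi(m_b-\Delta_b). \tag{22}
$$

If $B_b=0$, we leave the block unperturbed and (22) holds term by term.

**(2) The displaced equilibrium.** Define

$$
\tilde y=(\Gamma')^{-1}(\Delta_y-x),\qquad \tilde z=-(1-\Delta_z)\Theta(\Delta_y-x),\qquad \tilde g=-\frac1{2\mu}-\tilde z-\Delta_x,
$$

and let $E_y=(\tilde y-y)_+$, $E_z=(\tilde z-z)_+$ and $E_x=\tilde g_-$. The condition $\mathcal B\le2$ implies $\Delta_x,\Delta_z\le1/36$ and $\Delta_y\le\mu^2$. Thus $\tilde z\in[-1/\mu,0]$, and $\tilde g$ is increasing and positive for large $x$.

Since $\Gamma''$ is increasing and $1$-Lipschitz, the following bounds hold where $E_y$, $E_z$ and $E_x$, respectively, are positive:

$$
m_y-\Delta_y\le-\mu E_y,\qquad m_z-\Delta_z\le-\mu E_z+E_y/\mu,\qquad m_x-\Delta_x\le-E_x+E_z .
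$$

Apply (15) to $E_y^2/2$, to $E_z^2/2$ and to $\int_x^\infty E_x$. The projection does not increase $E_z$, because $|\tilde z|\le r$. Add (22) with $\chi=E_b$, and use $|M_x|\le1/\theta$. The result is

$$
E_y^2\preceq K\varepsilon E_y,\qquad E_z^2\preceq K(\varepsilon+E_y)E_z,\qquad E_x^2\preceq KE_xE_z .
$$

Young's inequality gives $E_x^2\preceq K\varepsilon^2$. Every output probability is at most $K/T$, so

$$
\mathbb E\,E_x(\hat x_T)^2\le K\varepsilon^2+O(T^{-1/2}). \tag{23}
$$

The same bound holds for a uniform iterate.

**(3) The true hypergradient.** If $|x|\ge\mu^2$, then $|y^*|\ge\mu/3$, and so $|\Phi'(x)|\ge\tanh(1/3)/(6\mu)\ge c\mathcal B$.

If $|x|\le\mu^2$, use the bound $-\Theta'=\Gamma'''/(\Gamma'')^3\ge c\mu^{-3}$ on $[-2\mu^2,2\mu^2]$. It gives

$$
\Phi'(x)-\tilde g(x)=\Theta(-x)-\Theta(\Delta_y-x)+\Delta_z\Theta(\Delta_y-x)+\Delta_x\ge c\mathcal B .
$$

Hence $|\Phi'|+E_x\ge c\mathcal B$ everywhere. Square this inequality, apply (23), and take $\varepsilon$ small. □

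### A.9 Proof of Theorem 2

Lemmas 1 and 5 and inequality (15) hold for every $\theta\in(0,1]$.

**(1)** If $P=n$, then $X=0$. If $P=n/2$, replacing $S$ by its complement preserves its law and negates $X$. In both cases $\mathbb E_t\Psi_a(X)=0$ for every $a$. Lemmas 1 and 5 give

$$
\langle m_b,M_b\rangle\ge\|m_b\|^2/K,\qquad \|M_b\|\le\|m_b\|/\rho .
$$

Thus (11) and (16) hold term by term with $B_b=0$, and with $1/K,K$ in place of $c,C$. Section A.7 now applies with $\alpha_y=\alpha_z=\mathcal B=0$ and gives $\|\nabla\Phi\|^2\preceq0$. This proves the claim for both output rules.

**(2) and (3)** In the setting of (3), some client has weight zero with probability greater than $1/2$. Call it client $1$. This also covers uniform sampling with $P<n/2$. Take

$$
f_i=\log\cosh x+(\mathbf 1_{i=1}-1/n)\,x,\qquad g_i=y^2/2,\qquad y_0=z_0=0 .
$$

The error in the $x$ block is $X=\pi_1-1/n$. For uniform sampling with $n/2<P<n$, reverse the sign of the linear terms. In every case, $X$ has mean zero and takes its minimum value $-j<0$ with probability greater than $1/2$.

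Let $\ell=\mathbb EX_+=\mathbb EX_->j/2$ and $p_+=\mathbb P(X>0)\in(0,1/2)$. Since $\Psi_a$ is concave on $[0,\infty)$,

$$
\mathbb E\Psi_a(X_+)\le\frac\ell{a+\theta\ell/p_+}<\frac\ell{a+\theta j}\le\mathbb E\Psi_a(X_-).
$$

So $\mathbb E\Psi_a(X)<0$ for every $a>0$.

The variables $y,z$ remain zero, and $h_x$ is bounded. The conclusions of Lemma 5 and inequality (15) therefore hold for every $\varepsilon$ and for the weights in (3). Since $a_x$ stays in a compact interval, there is $\Delta\in(0,1)$ with $\mathbb E\Psi_a(\Delta+X)\le0$ throughout that interval.

Put $E_x=(\Delta-\tanh x)_+$. By (8), $E_xM_x\le-E_x^2/K$. Applying (15) to $\int_x^\infty E_x$ gives $E_x^2\preceq0$. Since $\Phi'=\tanh x\ge\Delta-E_x$, both output rules satisfy

$$
\liminf_{T\to\infty}\mathbb E|\Phi'(\hat x_T)|^2\ge\Delta^2>0.\qquad\square
$$
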